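# Short Proofs of the Lost Opportunity Cost Bound and the Envelope Theorem for Semidefinite Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Henderson, Cory-Wright, and Yang (2026) price nonconvex markets through a semidefinite programming (SDP) relaxation. Their main guarantee is that, when prices form a subgradient of a relaxation's value function, the total lost opportunity cost is at most the relaxation's optimality gap. We prove this theorem in full by evaluating the subgradient inequality at one point: the demand that the generators' preferred schedules would serve if the network flows stayed fixed. The proof needs no convex conjugates and no optimization over the network. We also prove their envelope theorem and the strong duality behind it, reading the dual multipliers off the residuals of one least-squares problem. Neither proof invokes a duality or separation theorem. The first argument also bounds the lost opportunity cost of SDP prices that are not subgradients.

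## 1. Introduction

In a convex market, marginal prices make participants willing to follow the efficient allocation. With indivisible decisions or nonlinear physics, such prices need not exist. Electricity markets are the standard example. The operator schedules generators by solving a unit commitment (UC) problem, and at the posted prices a generator may prefer another schedule. The profit it forgoes is its lost opportunity cost (LOC).

Guo et al. (2026) take prices from an SDP relaxation of UC and prove two theorems. Their Theorem 1, an envelope theorem, identifies the prices with marginal costs of the relaxation. Their Theorem 2, the main performance guarantee, bounds the total LOC under subgradient prices by the optimality gap.

Our main contribution is a direct proof of the LOC bound. Let the generators change their schedules in any way, and let the load at each bus absorb the change in local output. No network flow changes, so the new schedules are feasible for the new demand. The subgradient inequality at that demand is the desired bound. We also give a self-contained proof of the envelope theorem, including strong duality. Proposition 1 and Theorems 1 and 2 below are numbered as in Guo et al. (2026) and require no additional hypotheses.

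Section 2 sets up the two models. Section 3 treats strong duality and the envelope theorem, with proofs in the Appendix. Section 4 proves the LOC bound, for which only Section 2.2 is needed.

### 1.1. Literature Review

Three lines of research bear on these proofs: (i) LOC guarantees, (ii) strong duality for bounded conic relaxations, and (iii) sensitivity analysis.

First, Gribik et al. (2007) identify the uplift under convex hull pricing with a Lagrangian duality gap. Guo et al. (2026) obtain an inequality for arbitrary relaxations, and theirs is the only proof of it that we know. They compute the convex conjugate of the UC value function as the generators' maximal profits plus a maximal network profit (their Lemma 1). They then compare it with the conjugate of the relaxed value function, apply the equality case of Fenchel's inequality, and discard the network's forgone profit. Holding the flows fixed removes all four steps. Testing a supporting price against a deviating production plan is a classical device, familiar from the second welfare theorem (Debreu 1959).

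Second, the absence of a duality gap for conic programs with a nonempty bounded feasible set is known (Kim and Kojima 2025, Corollary 1.2). Following Brown et al. (2024), Guo et al. homogenize their SDP, apply that result, and transfer primal and dual solutions back. A shorter known route obtains a strictly feasible dual point and cites Slater's theorem, as in Josz and Henrion (2016) and Cifuentes et al. (2024). Both routes leave the construction of the multipliers to a general duality theorem. We construct them directly from least-squares residuals. That technique is not ours: it is used to prove linear theorems of the alternative by Dax (1997) and Contesse et al. (2017). Its one delicate step, the existence of a minimizer, reduces here to a trace inequality.

Finally, the step from strong duality to the envelope theorem is the argument of Milgrom and Segal (2002, Theorem 1), which we reproduce. The quadratic expansion of the dual objective used in Corollary 1 appears in the sensitivity analysis of Cifuentes et al. (2024).

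### 1.2. Notation

We write $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$. For symmetric matrices, $\langle A,Y\rangle=\operatorname{Tr}(AY)$, the relation $Y\succeq0$ means positive semidefinite (PSD), and $Y\ge0$ means entrywise nonnegative. An infeasible minimization problem has value $+\infty$. For a function $f$, not necessarily convex, $\pi\in\partial f(D)$ means that $f(D)$ is finite and
$$f(D')\ge f(D)+\pi^\top(D'-D)\qquad\text{for all }D'.$$

## 2. Background

This section recalls the SDP relaxation and the market model of Guo et al. (2026).

### 2.1. The Semidefinite Relaxation and Its Dual

Consider the mixed-binary quadratic problem (MBQP)
$$\min\big\{x^\top Qx+c^\top x:\ a_j^\top x=b_j(\theta)\ \ \forall j\in[m],\ \ x\in\mathbb R^n_+,\ \ x_i\in\{0,1\}\ \ \forall i\in\mathcal B\big\}.$$
Each $b_j$ is a differentiable function of a scalar or vector parameter $\theta$. Feasible points are assumed to satisfy finite bounds $x_i\le M_i$ for $i\in[n]\setminus\mathcal B$, with $M_i$ independent of $\theta$. Put
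$$Y=\begin{pmatrix}Y_{00}&x^\top\\x&X\end{pmatrix},\qquad C=\begin{pmatrix}0&c^\top/2\\c/2&Q\end{pmatrix}.$$
The relaxation, with its multipliers on the right, is
$$
\begin{aligned}
\mathcal P(\theta):\quad V^{\rm SDP}(\theta)=\min\ \ &\langle C,Y\rangle\\
\text{s.t.}\ \ &Y_{00}=1&&&&(\mu)\\
&a_j^\top x=b_j(\theta)&&\forall j\in[m]&&(\gamma_j)\\
&a_j^\top Xa_j=b_j(\theta)^2&&\forall j\in[m]&&(\omega_j)\\
&x_i-X_{ii}=0&&\forall i\in\mathcal B&&(\kappa_i)\\
&X_{ii}\le M_i^2&&\forall i\in[n]\setminus\mathcal B&&(\phi_i)\\
&Y\ge0,\quad Y\succeq0&&&&(\Theta,\Omega).
\end{aligned}
$$
A feasible point $x$ of the MBQP gives a feasible $Y$ of equal cost, with $X=xx^\top$.

A tuple $\Psi=(\mu,\gamma,\omega,\kappa,\phi,\Theta,\Omega)$ is *dual feasible* if $\phi\le0$, $\Theta\ge0$, $\Omega\succeq0$, and, identically in $Y$,
$$\langle C,Y\rangle=\mu Y_{00}+\sum_j\big(\gamma_ja_j^\top x+\omega_ja_j^\top Xa_j\big)+\sum_{i\in\mathcal B}\kappa_i(x_i-X_{ii})+\sum_{i\notin\mathcal B}\phi_iX_{ii}+\langle\Theta+\Omega,Y\rangle.\tag{1}$$
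These conditions do not involve $\theta$. The dual problem maximizes
$$f^{\rm d}(\Psi,\theta)=\mu+\sum_j\big(\gamma_jb_j(\theta)+\omega_jb_j(\theta)^2\big)+\sum_{i\notin\mathcal B}\phi_iM_i^2 .$$
We include the term $\mu$, as in the appendix of Guo et al. (2026). Evaluating (1) at a feasible $Y$ gives weak duality:
$$f^{\rm d}(\Psi,\theta)\le V^{\rm SDP}(\theta)\qquad\text{for every dual feasible }\Psi\text{ and every }\theta.\tag{2}$$

### 2.2. Unit Commitment and Lost Opportunity Cost

Each generator $g$ in a finite set $\mathcal G$ chooses a schedule $x_g\in\mathcal X_g$ at cost $C_g(x_g)$. Its output $s_g$ is a subvector of $x_g$ and is delivered at bus $k(g)$. With $s=(s_g)_{g\in\mathcal G}$, the vector $A^ss$ lists the total output at each bus and time. Thus, for any price vector $\pi$,
$$\pi^\top A^ss=\sum_g\pi_{k(g)}^\top s_g.$$
The vector $r$ of net outflows must lie in a set $\mathcal R$ that describes the network. For a demand vector $D$, the UC problem is
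$$V(D)=\inf\Big\{\sum_gC_g(x_g):\ x_g\in\mathcal X_g\ \ \forall g,\quad r\in\mathcal R,\quad A^ss-r=D\Big\}.\tag{3}$$
We assume no convexity or compactness. The model covers direct current networks, and also alternating current networks, with real and reactive power as separate coordinates.

Fix a feasible solution $(x^{\rm Feas},r^{\rm Feas})$ at $D$, with cost $z^{\rm Feas}(D)=\sum_gC_g(x_g^{\rm Feas})$. The LOC of generator $g$ is
$$U_g(\pi)=\sup_{x_g\in\mathcal X_g}\big(\pi_{k(g)}^\top s_g-C_g(x_g)\big)-\big(\pi_{k(g)}^\top s_g^{\rm Feas}-C_g(x_g^{\rm Feas})\big).$$

## 3. Pricing with the Semidefinite Relaxation

This section shows that an optimal dual solution determines the marginal cost of the relaxation. We begin with strong duality.

**Proposition 1 (Strong duality).** *If $\mathcal P(\theta)$ is feasible, and in particular if the MBQP is feasible at $\theta$, then its minimum is attained and*
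$$V^{\rm SDP}(\theta)=\sup\{f^{\rm d}(\Psi,\theta):\Psi\text{ is dual feasible}\}.$$

The proof adds the unsatisfiable requirement that the cost be at most some $t<V^{\rm SDP}(\theta)$, and minimizes the sum of squared violations. After scaling, the violations form a dual solution of value greater than $t$.

An optimal dual solution therefore gives a smooth function that touches $V^{\rm SDP}$ from below at $\theta$. This yields the envelope theorem.

**Theorem 1 (Envelope theorem).** *Let $\mathcal P(\theta)$ be feasible, and let $\Psi^*$ be an optimal dual solution at $\theta$.*

1. *For scalar $\theta$, we have $(V^{\rm SDP})'(\theta-)\le f^{\rm d}_\theta(\Psi^*,\theta)$ if the left derivative exists, and $(V^{\rm SDP})'(\theta+)\ge f^{\rm d}_\theta(\Psi^*,\theta)$ if the right derivative exists.*
2. *For scalar or vector $\theta$, if $V^{\rm SDP}$ is differentiable at $\theta$, then $\nabla V^{\rm SDP}(\theta)=\nabla_\theta f^{\rm d}(\Psi^*,\theta)$.*

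Differentiability in part 2 has its usual two-sided meaning. The statement contains Theorem 1 of Guo et al. (2026) and its vector version. They assume feasibility throughout an interval or set of parameters, while we need it only at $\theta$.

## 4. Bounding the Lost Opportunity Cost

We now prove the main theorem. It applies to any relaxation of (3) and any feasible dispatch.

**Theorem 2 (LOC bound).** *Let $V^{\rm Rel}\le V$ pointwise, and let $\pi\in\partial V^{\rm Rel}(D)$. Then*
$$\sum_{g\in\mathcal G}U_g(\pi)\le z^{\rm Feas}(D)-V^{\rm Rel}(D).$$

*Proof of Theorem 2.* Take any schedules $x_g\in\mathcal X_g$. Together with the unchanged outflows $r^{\rm Feas}$, they are feasible in (3) for the demand
$$D'=A^ss-r^{\rm Feas}=D+A^s(s-s^{\rm Feas}).$$
Hence
$$\sum_gC_g(x_g)\ \ge\ V(D')\ \ge\ V^{\rm Rel}(D')\ \ge\ V^{\rm Rel}(D)+\sum_g\pi_{k(g)}^\top\big(s_g-s_g^{\rm Feas}\big).\tag{4}$$
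Rearranging and adding $z^{\rm Feas}(D)$ to both sides gives
$$\sum_g\Big[\big(\pi_{k(g)}^\top s_g-C_g(x_g)\big)-\big(\pi_{k(g)}^\top s_g^{\rm Feas}-C_g(x_g^{\rm Feas})\big)\Big]\le z^{\rm Feas}(D)-V^{\rm Rel}(D).$$
Now take the supremum over each $x_g$. $\square$

The prices of Theorem 1 need not be subgradients, because the squares $b_j(\theta)^2$ can make $V^{\rm SDP}$ nonconvex. Theorem 2 then does not apply. Its proof still does, since (4) needs only a lower bound on $V$ at one demand.

**Corollary 1 (LOC under SDP prices).** *Suppose (3) is formulated as the MBQP of Section 2.1, with demand as the parameter and each $b_j$ affine. Let $\Psi^*$ be dual optimal at $D$, and put $\pi=\nabla_Df^{\rm d}(\Psi^*,D)$. Let $\hat x_g$ be profit-maximizing schedules at $\pi$, and put $\hat D=D+A^s(\hat s-s^{\rm Feas})$. Then*
$$\sum_gU_g(\pi)\le z^{\rm Feas}(D)-V^{\rm SDP}(D)-\sum_j\omega_j^*\big(b_j(\hat D)-b_j(D)\big)^2 .$$

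*Proof of Corollary 1.* The pair $(\hat x,r^{\rm Feas})$ is feasible at $\hat D$, so its cost is at least $V(\hat D)\ge V^{\rm SDP}(\hat D)$. Apply (2) and expand the quadratic $f^{\rm d}(\Psi^*,\cdot)$ around $D$, where it equals $V^{\rm SDP}(D)$ by Proposition 1:
$$\sum_gC_g(\hat x_g)\ge f^{\rm d}(\Psi^*,\hat D)=V^{\rm SDP}(D)+\pi^\top(\hat D-D)+\sum_j\omega_j^*\big(b_j(\hat D)-b_j(D)\big)^2 .$$
Substitute this into $\sum_gU_g(\pi)=\pi^\top(\hat D-D)-\sum_gC_g(\hat x_g)+z^{\rm Feas}(D)$. $\square$

The last term cannot be dropped. Take one generator with output $x\in\{0,1\}$ and cost $x$, the single constraint $x=D$, and $D=1$. The choice $\gamma=2$, $\omega=\kappa=-1$, with all other multipliers zero, satisfies (1) and gives $f^{\rm d}=2D-D^2$. It is therefore dual optimal, and both the optimality gap and the price are zero. The generator prefers to shut down, so $\hat D=0$ and its LOC is $1$. Corollary 1 holds with equality.

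## 5. Conclusion

Both theorems follow by evaluating a lower bound on cost at a well-chosen demand. Nearby demands give the envelope theorem, and the demand served by the generators' preferred schedules gives the LOC bound. Corollary 1 suggests a further question: among the optimal dual solutions, which one makes the quadratic term smallest?

## Appendix. Proofs for Section 3

*Proof of Proposition 1.* List all linear constraints of $\mathcal P(\theta)$, including the entries of $Y\ge0$, as $\langle A_\ell,Y\rangle\ge\beta_\ell$ for $\ell\in[N]$, writing each equation as two inequalities.

*Step 1: Boundedness.* Consider any set of PSD matrices on which the violations of these constraints are bounded. On that set, $Y_{00}$, the entries $X_{ii}$ for $i\notin\mathcal B$, and the differences $X_{ii}-x_i$ for $i\in\mathcal B$ are bounded above. Since $Y\succeq0$ gives $Y_{00}-2x_i+X_{ii}\ge0$, we have
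$$X_{ii}\le Y_{00}+2(X_{ii}-x_i).$$
So $\operatorname{Tr}Y$ is bounded, and hence so is the set. In particular, the feasible region is compact and the minimum in $\mathcal P(\theta)$ is attained.

*Step 2: Multipliers.* Fix $t<V^{\rm SDP}(\theta)$ and put $(A_0,\beta_0)=(-C,-t)$. By Step 1, the continuously differentiable function
$$F(Y)=\tfrac12\sum_{\ell=0}^N\big(\beta_\ell-\langle A_\ell,Y\rangle\big)_+^2$$
has compact sublevel sets in the PSD cone, so it has a minimizer $\bar Y$ there. The residuals $y_\ell=(\beta_\ell-\langle A_\ell,\bar Y\rangle)_+$ are not all zero, because no feasible point has cost at most $t$. Let
$$G=\nabla F(\bar Y)=y_0C-\sum_{\ell=1}^Ny_\ell A_\ell .$$
For any vector $v$ and $0<\varepsilon<1$, the matrices $\bar Y+\varepsilon vv^\top$ and $(1\pm\varepsilon)\bar Y$ are PSD. Minimality of $\bar Y$ therefore gives $G\succeq0$ and $\langle G,\bar Y\rangle=0$. The latter yields
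$$0<\sum_{\ell=0}^Ny_\ell^2=\sum_{\ell=0}^Ny_\ell\big(\beta_\ell-\langle A_\ell,\bar Y\rangle\big)=\sum_{\ell=1}^Ny_\ell\beta_\ell-y_0t.\tag{5}$$
For a feasible $Y$, it follows that
$$0\le\langle G,Y\rangle\le y_0\langle C,Y\rangle-\sum_{\ell=1}^Ny_\ell\beta_\ell<y_0\big(\langle C,Y\rangle-t\big),$$
so $y_0>0$. Thus
$$C=\sum_{\ell=1}^N\frac{y_\ell}{y_0}A_\ell+\frac{G}{y_0}.$$
After the two multipliers of each equation are merged, this is identity (1) with $\phi\le0$, $\Theta\ge0$, and $\Omega=G/y_0\succeq0$. Its dual value is $\sum_{\ell=1}^Ny_\ell\beta_\ell/y_0$, which exceeds $t$ by (5). Since $t<V^{\rm SDP}(\theta)$ was arbitrary, (2) completes the proof. $\square$

*Proof of Theorem 1.* The function $h(\theta')=V^{\rm SDP}(\theta')-f^{\rm d}(\Psi^*,\theta')$ is nonnegative by (2), and $h(\theta)=0$ by Proposition 1. So $\theta$ minimizes $h$. Whenever they exist, the left derivative of $h$ at $\theta$ is nonpositive, the right derivative is nonnegative, and the gradient is zero. Since $f^{\rm d}(\Psi^*,\cdot)$ is differentiable, these are the three assertions. $\square$
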